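# A doubly logarithmic price for efficient multiple-source adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of several data sources comes with a predictor whose loss on that source is at most $\varepsilon$. Mansour, Mohri and Rostamizadeh proved that some *distribution-weighted combination* of these predictors has loss essentially $\varepsilon$ on every mixture of the sources. Their proof uses Brouwer's theorem and gives no efficient way to find the weights. We determine, up to the exponent, how close an efficient algorithm can come. On a domain of $m$ points, the best approximation factor is $(\log\log m)^{\Theta(1)}$, unless every problem in PPAD can be solved in time $2^{n^{o(1)}}$.

The main result is the lower bound. It also excludes every constant factor unless PPAD has quasi-polynomial algorithms. Neither statement assumes the PCP conjecture for PPAD. We construct a robust fixed-point problem with polylogarithmic locality and then amplify its gap.

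## 1 Introduction

Predictors are often trained separately, for different groups of speakers or different collections of images, and then deployed on a population that mixes these sources in unknown proportions. A fixed average of the predictors can be very inaccurate. Mansour et al. (2008) proposed weighting the $i$th predictor at a point $x$ in proportion to $z_i\mathcal D_i(x)$, where $\mathcal D_i$ is the distribution of source $i$. They showed that one choice of $z$ preserves the accuracy of the original predictors on all mixtures at once.

Can this $z$ be found efficiently? Hoffman et al. (2018) identify this as a key question in multiple-source adaptation. Their algorithm performs well in experiments, but it is only guaranteed to reach a stationary point. We ask for the smallest $\alpha$ for which loss $\alpha\varepsilon$ can be guaranteed in polynomial time. We show that $\alpha$ must grow with the size of the domain, although very slowly.

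A large factor is difficult to rule out because it gives a solution a great deal of freedom. A solution can use a $1/\alpha$ share of its weight to meet the constraints, and spend the rest on noise that overwhelms any fixed gadget. Our reduction therefore runs many copies of a fixed-point problem in sequence. Each copy is read *conditionally* on bits produced by the earlier ones, which filters out noise that has already had an effect. Only $\mathrm{poly}(\alpha)$ copies can be disturbed, and one of the others reveals a fixed point.

**Remark.** The algorithm works for every convex loss. The lower bound holds for the absolute and cross-entropy losses, and we claim none for the squared loss. The hard instances have small $\varepsilon$ and more sources than points. The exponents in our two bounds are $1/30$ and $1$, and we do not close this gap.

We contribute (a) a lower bound of $(\log\log m)^{1/30}$ on the approximation factor, (b) the robust fixed-point problem on which it rests, and (c) a polynomial-time algorithm with factor $O(\log\log m)$, regardless of the number of sources.

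### 1.1 Related Work

Mansour et al. (2008, 2009) introduced distribution-weighted rules. Hoffman et al. (2018) extended them to stochastic labels and cross-entropy, and cast the search for weights as a difference-of-convex program. These papers give neither a polynomial-time approximation guarantee nor a hardness result for that search.

Section 3 relates the problem to Leontief exchange economies. Their equilibria are PPAD-hard to compute (Codenotti et al., 2006), even with inverse-polynomial error (Huang and Teng, 2007). Those results concern factors tending to one. Deligkas et al. (2022) obtain explicit constant gaps for several other equilibrium problems.

The PCP conjecture for PPAD (Babichenko et al., 2016) concerns constraints of constant size, a constant fraction of which may fail. We prove and use a weaker statement, with constraints of polylogarithmic size and a quasi-polynomial reduction. Its proof follows the plan of Rubinstein (2016), who combined the path embedding of Hirsch et al. (1989) with codes and locally computable proofs, at locality $n^{1/2+o(1)}$. We also use reversible simulation (Bennett, 1973), layered arithmetization (Goldwasser et al., 2008), and low-degree testing and decoding along curves (Arora et al., 1998).

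Conditioning on earlier copies is familiar from parallel repetition (Raz, 1998). Our Lemma 3 combines a known estimate for triangular matrices (see Gil', 2003) with the Fejér-kernel method for power sums (see Montgomery, 1994). The algorithm uses entropic smoothing (Nesterov, 2005) and Rademacher–Menshov chaining.

## 2 Preliminaries

An instance has a domain $\mathcal X$ of $m$ points, a target $f$, and $k\ge2$ sources. Source $i$ has a distribution $\mathcal D_i$ and a predictor $h_i$. The loss $\ell$ is nonnegative and convex in its first argument, and
$$\mathcal L(\mathcal D,h)=\mathbb E_{x\sim\mathcal D}\,\ell(h(x),f(x)).$$
We are given $\varepsilon>0$ with $\mathcal L(\mathcal D_i,h_i)\le\varepsilon$ for all $i$. All data, including $f$, are given as explicit tables.

For a probability vector $z$ and a smoothing parameter $\eta\ge0$, the *distribution-weighted rule* is
$$h_z^\eta(x)=\frac{\sum_i\bigl(z_i\mathcal D_i(x)+\eta/(km)\bigr)h_i(x)}{\sum_i z_i\mathcal D_i(x)+\eta/m}.$$
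The rule is *$\alpha$-approximate* if $\mathcal L(\mathcal D_i,h_z^\eta)\le\alpha\varepsilon$ for every $i$. The same bound then holds on every mixture. For continuous losses, Mansour et al. (2008) show that such a rule exists for every $\alpha>1$.

An instance of End-of-Line gives successor and predecessor circuits for a directed graph with in-degrees and out-degrees at most one. Vertex $0$ begins a path, and the task is to find any other endpoint of a nontrivial path. This problem defines PPAD (Papadimitriou, 1994). We write $n$ for the size of the instance and assume that $n$ and $m$ are sufficiently large.

**Notation.** Quotients, square roots and inequalities of vectors are coordinatewise. For $v\ge0$, $|v|$ is the sum of its entries. We write $y_{<j}$ for $(y_1,\dots,y_{j-1})$, $H$ for entropy in nats, and $\mathrm{TV}$ for total variation distance.

## 3 Loads and the price of efficiency

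A *market* consists of nonnegative vectors $D_i,E_i$ on a finite set of points, with $|E_i|\le1$, for $i\le k$. For $z\ge0$, put $Dz=\sum_iz_iD_i$ and $Ez=\sum_iz_iE_i$. When $Dz>0$, define
$$\mathrm{load}_i(z)=D_i\cdot\frac{Ez}{Dz}.$$
This is the demand for good $i$ at prices $z$ in a Leontief economy whose traders are the points. It is unchanged when $z$ is rescaled.

**Lemma 1.** *Let $D_i=\mathcal D_i$ and $E_i(x)=\mathcal D_i(x)\ell(h_i(x),f(x))/\varepsilon$. Then $\mathcal L(\mathcal D_i,h_z^0)\le\varepsilon\,\mathrm{load}_i(z)$. Equality holds for the absolute loss if $h_j\ge f$ for all $j$.*

*Proof.* By convexity, $\ell(h_z^0(x),f(x))\le\varepsilon(Ez)(x)/(Dz)(x)$, with equality in the stated case. Average over $x\sim\mathcal D_i$. ∎

Our two bounds are as follows.

**Theorem 1.** *Consider the absolute loss or the cross-entropy loss, and an algorithm that finds an $\alpha$-approximate rule in polynomial, or even quasi-polynomial, time.*

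1. *If $\alpha$ is constant, then End-of-Line can be solved in time $2^{\mathrm{polylog}\,n}$.*
2. *If $\alpha\le(\ln\ln m)^{1/30}$, then End-of-Line can be solved in time $2^{n^{o(1)}}$.*

**Theorem 2.** *For every convex loss, an $O(\log\log m)$-approximate rule can be found in polynomial time.*

Sections 4 and 5 describe the reduction, and Section 6 gives the algorithm. The remaining proofs are in the Appendix.

## 4 Local systems

A *local system* has a finite set $V$ of *sites* and a finite set $\Omega$ of *tests*. A test $\omega$ has $q$ *slots*, and slot $c$ is attached to a site $\omega(c)$. A uniform slot of a uniform test is attached to a uniform site. Each test also has an update map $\psi_\omega:[0,1]^q\to[0,1]^q$.

Given an assignment $X\in[0,1]^V$, a test reads its sites and proposes new values for them. We want the proposals to push $X$ in a definite direction even when the readings are inaccurate.

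**Definition 1 (Instability).** Fix $\delta>0$ and $L\ge1$. For $\sigma\in[-1,1]^V$, let
$$\Gamma_{X,\sigma}(\omega)=\inf_{\rho\in[0,1]^q}\frac1q\sum_{c=1}^q\Bigl[\sigma(\omega(c))\bigl(\psi_\omega(\rho)_c-X(\omega(c))\bigr)+L\bigl|\rho_c-X(\omega(c))\bigr|\Bigr].$$
The assignment $X$ is *unstable*, with *witness* $\sigma$, if $\mathbb E_\omega\Gamma_{X,\sigma}(\omega)\ge\delta$. It is *stable* if it has no witness.

Note that $\Gamma_{X,\sigma}$ takes values in $[-1,1]$.

**Theorem 3.** *There are absolute constants $\delta,L$ for which every End-of-Line instance has a local system with the following properties.*

1. *$q\le\mathrm{polylog}\,n$, and $|\Omega|$ is a prime power between $n$ and $2^{\mathrm{polylog}\,n}$.*
2. *Every stable rational assignment can be decoded into a solution of the instance.*
3. *Constructing the system, evaluating its updates, and decoding take time $2^{\mathrm{polylog}\,n}$ times a polynomial in the length of the input. Updates take rational inputs to rational outputs.*

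## 5 Amplifying the gap

Fix this local system and an integer $2\le\alpha\le(\ln\ln n)^{1/27}$. Set
$$A=128\alpha^2,\qquad r_0=384A^2,\qquad K=C_1A^5,\qquad s=C_2A^{11},$$
where $C_1$, and then $C_2$, are sufficiently large absolute integers.

### 5.1 The market

**Labels.** A *label* $b\in\{0,1\}^t$ has $s$ layers. Layer $j$ has one bit $b(r,l,y)$ for every $3\le r\le r_0$, every $l\in\{1,\dots,r\}$, and every *history* $y\in(\{0,1\}^r)^{j-1}$. Thus $t=2^{O(\alpha^{26})}$. Write $y_{j'}^l$ for entry $l$ of $y_{j'}$, and let
$$\mathcal E(r,l,y)=\{b:\ b(r,l,y_{<j'})=y_{j'}^l\text{ for all }j'<j\}.$$

**Points.** Let $N=\lceil(r_0s2^te^{6K})^2\rceil$, which is at most $n$. Identify $\Omega$ with a field and fix distinct elements $\lambda_1,\dots,\lambda_N$. A *list* is a sequence $(\omega+\lambda_1\omega',\dots,\omega+\lambda_N\omega')$. The tests in a uniform list are uniform and pairwise independent. A list has $Nq$ slots, and its update map applies the $N$ update maps separately.

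A *block* $\tau=(\tau_1,\dots,\tau_s)$ is a tuple of lists. An *address* $a=(a_1,\dots,a_s)$ selects one slot in each list, and hence a tuple of sites $\tau(a)\in V^s$. There are $B=|\Omega|^{2s}$ blocks and $M=(Nq)^s$ addresses. The points of the market are the $m_0=BM2^t$ triples $(\tau,a,b)$.

**Sources.** Let $G=2^{t+1}$ and $\zeta=1/(8\alpha Gm_0)$. There is one source $i=(\tau,w_i)$ for every block $\tau$ and every table satisfying
$$w_i(a,b)\in\{1/G,2/G,\dots,1\},\qquad\|w_i(a,\cdot)\|_2\le1\quad\text{for all }a.$$
Put
$$D_i(\tau',a,b)=\zeta+\mathbf 1[\tau'=\tau]\,w_i(a,b).$$

We regard the table as a forecast. Let $\pi_i$ be the distribution in which $a$ is uniform and $\pi_i(b\mid a)=w_i(a,b)^2/\|w_i(a,\cdot)\|_2^2$. Given $a_{<j}$, the source's *reading* of a coordinate $(r,l,y)$ in layer $j$ is the vector, indexed by the slots $c$ of $\tau_j$,
$$\rho(c)=\pi_i\bigl(b(r,l,y)=1\ \big|\ a_{<j},\ a_j=c,\ b\in\mathcal E(r,l,y)\bigr).\tag{1}$$

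At address $a$, the source *emits* a label with independent bits. With $\rho$ as in (1):

- If $l<r$, then bit $(r,l+1,y)$ has mean $\rho(a_j)$.
- If $l=r$, then bit $(r,1,y)$ has mean $\psi_{\tau_j}(\rho)_{a_j}$.

So values are copied around a cycle of length $r$ and updated once per turn. Layer $j$ of the emitted label depends on the address only through $a_{\le j}$.

Finally, $E_i$ is the following distribution on points. With probability $1/2$, choose a uniform point. Otherwise, choose a uniform address $a$, emit $b$, choose $(\tau',a')$ uniformly subject to $\tau'(a')=\tau(a)$, and return $(\tau',a',b)$.

### 5.2 Decoding a solution

Fix a probability vector $z$ with all loads at most $\alpha$. Let $\mu$ be the law of the following experiment. Choose a uniform block $\tau$, a source $i$ from $z$ conditioned on that block, and an independent uniform address $a$. Then emit $b$. Put $g=\tau(a)$ and
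$$e_g(b)=\mu(b\mid g),\qquad d_g=\mathbb E_\mu[w_i(a,\cdot)\mid g].$$

**Lemma 2.** *Every block has positive weight under $z$, and $\mathbb E_g\|e_g/d_g\|_2\le64\alpha^2$.*

A bound on this norm forces short cycles of sources, in which each source forecasts the label emitted by its predecessor reasonably well. The strength of the conclusion does not depend on the length of the labels.

**Lemma 3.** *Let $(W,b)$ be a finitely supported random pair, where $b$ is a label and $W$ is a positive vector on labels with $\|W\|_2\le1$. Let $e$ be the law of $b$ and $d=\mathbb EW$, and suppose that $\|e/d\|_2\le A$ for an integer $A$. Then for some $3\le r\le384A^2$, independent copies satisfy*
$$\mathbb E\prod_{l=1}^r\frac{W^{l+1}(b^l)}{\sqrt{e(b^l)}}\ge\exp(-O(A^5)),\qquad\text{where }W^{r+1}=W^1.$$

We also need the early layers of a label to say almost nothing about later sites. Let $\xi_j$ be the pair (test, slot of that test) selected by $a_j$ in $\tau_j$. It determines $g_j$. Define a law $\mu^\circ$ on $(\xi,b)$ in $s$ stages. At stage $j$, draw a fresh uniform $\xi_j$, and then draw layer $b_j$ from $\mu(b_j\mid\xi_{\le j},b_{<j})$. Use the zero layer if the condition has probability zero.

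**Lemma 4.** *The laws of $(\xi,b)$ under $\mu$ and $\mu^\circ$ are within total variation $s2^t/\sqrt N\le e^{-6K}/r_0$.*

For each coordinate $(r,l,y)$ in layer $j$ and each $g_{<j}\in V^{j-1}$, define a *candidate* assignment by
$$X(v)=\mu^\circ\bigl(b(r,l,y)=1\ \big|\ g_{<j},\ g_j=v,\ b\in\mathcal E(r,l,y)\bigr).\tag{2}$$
Set $X=0$ if the condition has probability zero. All candidates can be computed from $z$ in time polynomial in the lengths of the market and of $z$.

**Lemma 5.** *At least one candidate is stable.*

The reduction runs the decoder of Theorem 3 on every candidate and returns an answer that solves the End-of-Line instance.

## 6 Finding good weights

The algorithm works on the market of Lemma 1. Discard points outside the support of every source. Loads are unchanged if all $D_i(x)$ at one point are multiplied by the same number, so assume $\max_iD_i(x)=1$. Increasing $E_i$ can only increase loads, so assume $|E_i|=1$.

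For $v\ge0$, let $\|v\|=\max_iD_i\cdot v$, and define the smoothed norm
$$\Phi(v)=\max_p\Bigl\{Dp\cdot v+H(Ep)+\frac{H(p)}{\ln k}\Bigr\},$$
where $p$ ranges over probability vectors. Then $\|v\|\le\Phi(v)\le\|v\|+\ln m+1$. Let $p^*(v)$ be the maximizer. The term $H(Ep)$ keeps $Ep^*(v)$ from moving much as $v$ grows.

Fix $R=\Theta(\log m)$ with $R\ge2+\ln m+20\ln(2Rm)$.

**Lemma 6.** *There is $S=O(\log^3m)$ such that, for any $v^1\le v^2\le\cdots$ with $\Phi(v^j)\le R$,*
$$\sum_x\max_j\,(Ep^*(v^j))(x)\le S.$$

Set $\kappa=1/(S+1)$, $\gamma=1/\lceil mR^2\ln k\rceil$, and $\beta=1+\lceil15\ln(R/\kappa+2)\rceil$. Thus $\beta=O(\log\log m)$.

> **Algorithm 1.** Start with $y=0\in\mathbb R^k$ and $v(x)=w(x)=1/m$ for all $x$. Maintain a probability vector $p$ with $\|p-p^*(v)\|_1\le1/(2mR)$, and write $z=y+\kappa p$. Repeatedly perform the first applicable step.
>
> 1. If $w(x)>v(x)(Dp)(x)$ for some $x$, multiply $v(x)$ by $1+\gamma$.
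> 2. If $D_i\cdot(w/Dz)>\beta$ for some $i$, add $\kappa/(mR)$ to $y_i$.
> 3. If $(Ez)(x)>w(x)$ for some $x$, double $w(x)$.
> 4. Return $z/|z|$.

The weights $\kappa p$ alone keep the quantities in step 2 polylogarithmic. The weights $y$ then reduce them to the logarithm of that bound.

## 7 Conclusions

A distribution-weighted rule with essentially no loss in accuracy always exists. Assuming that PPAD has no $2^{n^{o(1)}}$-time algorithms, finding one efficiently costs a factor of $(\log\log m)^{\Theta(1)}$. The exact exponent remains open, as does the best factor in terms of the number of sources alone.

## A Proofs

Symbols introduced within a proof are local to it.

### Proof of Theorem 3

We use the low-degree test of Arora et al. (1998). There are absolute constants $\delta_0,C>0$ for which the following holds whenever $|\mathbb F|\ge CD^3$. Suppose that the restriction of $y:\mathbb F^h\to\mathbb F$ to a random line has expected relative distance at most $\theta\le\delta_0$ from the univariate polynomials of degree at most $D$. Then $y$ is within distance $2\theta$ of a polynomial of total degree at most $D$.

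For a large prime field and $\theta\le1/20$, this extends to $y:\mathbb F^h\to\mathbb F^e$, with distance $2\theta/(1-1/|\mathbb F|)$. To see this, let $P_\lambda$ be the polynomial close to $\lambda\circ y$, for each linear functional $\lambda$. The polynomials $P_{\lambda+\lambda'}$ and $P_\lambda+P_{\lambda'}$ agree on a $1-6\theta$ fraction of points, so they are equal. Hence $P_\lambda=\lambda\circ P$ for one polynomial map $P$. Averaging over $\lambda$ gives the bound.

**Step 1: a graph of polynomials.** Suppose that each vertex $v$ has a *run* $T_0,T_1,\dots$, where $T_0$ encodes $v$ and each further entry is computed from earlier ones. The complete run includes the encodings of the neighbors of $v$. It also includes flags saying which neighbors exist and whether $v=0$.

Subdivide each edge $v\to v'$ using two buffers and a clock. At time zero, the first buffer holds the run of $v$ and the second is empty.

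- Write the run of $v'$ into the second buffer, one entry at a time.
- Erase the first buffer, one entry at a time, from last to first.
- Swap the buffers.

Add idle steps so that the clock's period is a multiple of four and at least eight. Call the resulting configurations *states*. Both neighbors of a state are obtained by computing, copying or erasing one entry, or by swapping buffers. In every state, one buffer holds a complete run, and the other holds a prescribed prefix of a neighbor's run. Endpoints of the new graph correspond to endpoints of the old one.

First apply this construction with $T_0=v$ and gate values as the further entries. The validity of a state is a conjunction of checks on individual gates. Making invalid strings isolated, we obtain an equivalent instance with circuits of polynomial size and polylogarithmic depth (compare Rubinstein, 2016).

Now apply it again, with polynomials as entries. Arrange the circuit in layers of width $2^{h'}\ge n$, where $h'=O(\log n)$, and put $h=3h'$. Work over a prime field $\mathbb F$ of sufficiently large polylogarithmic size. Represent each layer by its multilinear extension. With NAND and copy gates, consecutive layers satisfy
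$$T'(x)=C(x)+\sum_{x',x''\in\{0,1\}^{h'}}W(x,x',x'')\,T(x')T(x''),$$
where $C$ and $W$ are known multilinear polynomials. Include in the run the summand and its $2h'$ successive partial sums, all viewed as polynomials on $\mathbb F^h$. Also include a layer that squares each input.

A state is now a polynomial map $u:\mathbb F^h\to\mathbb F^e$ of degree at most $2h$, with $e\le\mathrm{polylog}\,n$. Its clock is stored as a constant polynomial. There is a family $\mathcal A$ of polylogarithmically many maps $\mathbb F^h\to\mathbb F^h$, which copy coordinates or set them to $0$ or $1$, with two properties.

- **Local computation.** The values $u(Ax)$, for $A\in\mathcal A$, determine the clock, the flags, and the values at $x$ of $u$ and its neighbors.
- **Local checking.** A check on these values always accepts a state. For any other polynomial map of degree at most $2h$, it rejects for a $1-o(1)$ fraction of $x$.

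The first property follows from the construction. For the second, read the clock and flags at $0$ and check that they are legal. Then check at $x$ the identities that they prescribe:

- the clock is constant and empty entries vanish;
- each computed or copied entry obeys its defining equation;
- the input of the complete run is affine in each of its $h'$ variables and independent of the others;
- that input equals its squared layer, and so is Boolean on the Boolean cube.

These identities characterize states and have degree $O(h)$. A false identity holds on an $O(h/|\mathbb F|)$ fraction of points.

**Step 2: a curve.** Choose a code $\mathrm{enc}:\mathbb F^e\to\{\pm1\}^\Lambda$ of relative distance at least $1/4$, with $\Lambda\le\mathrm{polylog}\,n$. The greedy construction is fast enough. Let $V=\mathbb Z_4\times\mathbb F^h\times[\Lambda]$, and call its four parts *registers*. We work in $[-2,2]^V$ and rescale at the end. Use the inner product $\langle X,Y\rangle=4\,\mathbb E_vX(v)Y(v)$.

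For a state $u$, let $c_u$ hold $(\mathrm{enc}(u(x)))_x$ in the register given by its clock modulo four, and zero elsewhere. Four consecutive states give orthonormal vectors. Distinct states in the same register differ in at least $1/5$ of that register's entries.

Each state with both neighbors $u^-,u^+$ has an arc
$$\gamma_u(t)=\tfrac12(1-t)^2c_{u^-}+(\tfrac12+t-t^2)c_u+\tfrac12t^2c_{u^+},\qquad0\le t\le1.$$
The initial state $u_0$ also has an arc, with $c_{u^-}=0$. Precede this arc by the *initial segment* $tc_{u_0}$, $0\le t\le1/2$. The arcs join into continuously differentiable curves with $\|\gamma'\|^2\ge1/5$ and $\|\gamma''\|\le\sqrt6$.

The coefficient of $c_u$ on its own arc is at least $1/2$. So two curve points at distance less than $1/5$ lie on the same or adjacent arcs. Number the at most four codewords involved as $c_1,c_2,\dots$ in order. Along these arcs, $\langle\gamma,\sum_iic_i\rangle$ has derivative one. Consequently,
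$$|t-t'|\le6\|\gamma(t)-\gamma(t')\|.\tag{3}$$

Fix $\eta=\min(10^{-3},\delta_0/16)$ and a constant $0<R\le10^{-3}$ with $576R^2\le\eta/2$.

Suppose that $X$ is within $3R$ of an end of a curve other than the origin. That end has coefficient $1/2$ on the codeword of an endpoint state other than $u_0$. The signs of $X$ in that register agree with the codeword on all but a $36R^2$ fraction of entries. We recover the state by decoding the inner code and then, at each point, taking the plurality value of the nearest polynomials on the lines through it. Trying all four registers gives the required decoder. It remains to construct tests for which every other $X$ is unstable.

**Step 3: a displacement.** Fix such an $X$, and let $d$ be its distance from the curves. If $d<3R$, let $\gamma=\gamma(t)$ be a nearest point, and put $T=\gamma'(t)$ and $w=\gamma-X$. Then $\langle w,T\rangle=0$, except at the origin, where $\langle w,T\rangle\ge0$.

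Suppose that another curve point satisfies $\|\gamma(t')-X\|^2\le d^2+\theta$, with $\theta\le R^2$. It is within $7R$ of $\gamma$, so (3) and Taylor's theorem give
$$\theta\ge\|\gamma(t')-\gamma\|^2+2\langle w,\gamma(t')-\gamma\rangle\ge(\tfrac1{36}-3d)(t'-t)^2\ge\tfrac1{72}(t'-t)^2.\tag{4}$$
In particular, the nearest point is unique.

Let $\chi=2t$ on the initial segment and $\chi=1$ elsewhere. Set $F(X)=0$ if $d\ge2R$. Otherwise set
$$F(X)=\lambda(\gamma+aT),\qquad\lambda=\min(1,2-d/R),\qquad a=1-(1+\chi)\min(1,d/R).$$
Then $F(X)\in[-2,2]^V$, and we claim that
$$\|F(X)-X\|\ge R/4.\tag{5}$$

- If $d\ge2R$, then $\|X\|\ge2R$, since the origin is on a curve.
- If $d\le R$, the displacement is $w+aT$, and $a\langle w,T\rangle\ge0$. Either $\|w\|\ge R/4$ or $a\ge1/2$, and each implies (5).
- If $R<d<2R$, the displacement is $w-[\lambda\chi T+(1-\lambda)\gamma]$. On the initial segment, the bracket is orthogonal to $w$. On an arc $\gamma_u$, it has coefficient at least $1/2$ on $c_u$ when $t\le1/4$, and at least $1/32$ on $c_{u^+}$ otherwise. The displacement therefore has norm at least $\min(R,1/32-2R)$.

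**Step 4: the tests.** Let $J=\lceil\log n\rceil$. A test chooses three groups of points in $\mathbb F^h$:

1. $J$ independent uniform *sample points* $x_1,\dots,x_J$.
2. The points on $J$ independent random lines.
3. The points on a random *decoding curve* of degree at most $J|\mathcal A|+1$. This curve passes through every $Ax_j$ at fixed distinct parameters, and those parameters are omitted from the group.

Given the sample points, the points of the third group are uniform and pairwise independent. The test has a slot for each of the $4\Lambda$ sites over each chosen point. Repeat slots so that the three groups have equal size. A test is specified by polylogarithmically many field elements, which gives property 1.

On a view $\rho$, the update first treats each register separately. Call an entry *$\theta$-bad* for a proposed codeword if its product with the codeword's entry is at most $\theta$. On each line, find the smallest fraction of $1/4$-bad entries over all encoded polynomial maps of degree at most $2h$. Reject the register if the average over the lines exceeds $\eta$.

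If the register is not rejected, decode the signs on the decoding curve to the nearest encoded polynomial map of degree at most $2h(J|\mathcal A|+1)$. This code has relative distance at least $1/5$ when $\mathbb F$ is large enough. Use the decoded values for the local check at $x_1$. If the check passes and the state has an arc, compute that arc at the sample points.

Among these arcs and the initial segment, find the point with least empirical squared distance from $\rho$ over the sample points. Use a parameter grid of small constant mesh $\epsilon_1$. Evaluate the formula for $F$ at this point, with the empirical distance rounded to precision $\epsilon_1$. Output the result on the sample slots, and output $\rho$ on all other slots. Exhaustive search performs all of this within the stated time.

We claim that a $1-o(1)$ fraction of tests have the following property: *every view with mean absolute error at most $\epsilon_1$ from $X$ yields an output within $O(\sqrt{\epsilon_1})$ of $F(X)$ on each sample slot.*

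Fix a register. Let $b_\theta$ be the expectation, over a random line, of the smallest fraction of $\theta$-bad entries of $X$. The view differs from $X$ by $1/8$ or more on only an $O(\epsilon_1)$ fraction of entries. By Hoeffding's inequality, for small $\epsilon_1$ and all but $o(1)$ of the tests, the line check rejects if $b_{1/8}>2\eta$ and passes if $b_{3/8}\le\eta/2$. This holds simultaneously for all the views in question.

Suppose that $b_{1/8}\le2\eta$. At each point of $\mathbb F^h$, choose the symbol with the fewest $1/8$-bad entries. Every other symbol has bad fraction at least $1/8$. The chosen function therefore has expected line distance at most $16\eta$. The low-degree test gives a polynomial map $P$, depending only on $X$, whose encoding has bad fraction at most $40\eta$.

By Chebyshev's inequality, this fraction is at most $41\eta$ on all but $o(1)$ of the decoding curves. The signs of the view then have error at most $42\eta<1/10$, so the test recovers the true values of $P$. Except with probability $o(1)$, the local check passes only if $P$ is a state.

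Thus every arc that the update considers is a true arc, from a set of at most five determined by $X$. Apply Hoeffding's inequality to the boundedly many inner products among $X$ and the codewords of these arcs. All empirical squared distances are then accurate to $O(\epsilon_1)$.

If $d\ge3R$, the output is therefore zero, as required. If $d<3R$ and the nearest point lies on $\gamma_u$, then the register of $u$ has $b_{3/8}\le576R^2\le\eta/2$. Its polynomial $P$ equals $u$, by the distance of the code. So the nearest arc is always considered. By (4), the estimated parameter is accurate to $O(\sqrt{\epsilon_1})$, and so is the estimated distance. The coefficients in the formula for $F$ are Lipschitz in these quantities, which proves the claim.

Take $\sigma=(F(X)-X)/4$. By (5) and Hoeffding's inequality, for $1-o(1)$ of the tests and all views of error at most $\epsilon_1$, the average of $\sigma\cdot(\psi_\omega(\rho)-X)$ over the slots is at least
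$$R^2/768-O(\sqrt{\epsilon_1})-o(1)\ge R^2/1000,$$
provided that $\epsilon_1$ is a small enough constant. With $L=5/\epsilon_1$, every view of larger error gives a value of at least one in Definition 1. The exceptional tests contribute $-o(1)$. After rescaling to $[0,1]$, $X$ is unstable with $\delta=R^2/8000$. ∎

### Proof of Lemma 2

Let $u=Ez/Dz$, which is positive. Fix a block $\tau$. For each $a$, round $u(\tau,a,\cdot)/(2\|u(\tau,a,\cdot)\|_2)$ up to the grid. The resulting row has norm at most $1/2+2^{t/2}/G\le1$, so these rows form the table of a source. The load of that source gives
$$\sum_a\|u(\tau,a,\cdot)\|_2\le2\alpha.\tag{6}$$

Write the weight of the block as $Z_\tau/B$, so that $Z_\tau$ has mean one. The block receives mass at least $1/(2B)$ under $Ez$. Each row of $Dz$ in the block has norm at most $\zeta2^{t/2}+Z_\tau/B$. By Cauchy–Schwarz and (6),
$$\frac1{2B}\le2\alpha\Bigl(\zeta2^{t/2}+\frac{Z_\tau}B\Bigr),$$
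and hence $Z_\tau\ge1/(8\alpha)$.

Let $\bar w_\tau$ be the average table in the block under $z$. Its entries are at least $1/G$, so
$$(Dz)(\tau,a,b)\le\frac{2Z_\tau}{B}\,\bar w_\tau(a,b).$$
Also, $z$ dominates the law of $i$ under $\mu$ multiplied by $1/(8\alpha)$. The definition of $E_i$ therefore gives
$$(Ez)(\tau,a,b)\ge\frac{e_{\tau(a)}(b)}{16\alpha BM}.$$
Substituting in (6) yields $\mathbb E_a\|e_{\tau(a)}/\bar w_\tau(a,\cdot)\|_2\le64\alpha^2Z_\tau$. Average over $\tau$, and apply Jensen's inequality conditionally on $g$ to the convex function $w\mapsto\|e_g/w\|_2$. ∎

### Proof of Lemma 3

Restrict attention to labels with $e(b)>0$, and put $U=e/d$. The matrix
$$Q(x,x')=\frac{\mathbb E[W(x)\mathbf 1[b=x']]}{d(x)}$$
is stochastic. Since $U\cdot W\le A$, we have $eQ\le Ae$.

Let $p=15A^2$ and $\Theta^2=2(p+1)A^{p+2}$, and set $S=\{x:e(x)\le\Theta^2d(x)^2\}$. Outside $S$ we have $e\le U^2/\Theta^2$, so $e(S^c)\le A^2/\Theta^2$. The Markov chain started from $e$ therefore stays in $S$ at all times $0,\dots,p$ with probability at least $1/2$.

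For $x,x'\in S$, define $T(x,x')=d(x)Q(x,x')/d(x')$. Column $x'$ of $T$ is the restriction to $S$ of $U(x')\,\mathbb E[W\mid b=x']$. Thus the Frobenius norm satisfies $\|T\|_F\le A$. The probability of staying in $S$ equals $U_S^\top T^pd_S$, and $\|d\|_2\le1$. Hence
$$\|T^p\|_{\mathrm{op}}\ge\frac1{2A}.\tag{7}$$

*The spectral radius $\varrho$ of $T$ exceeds $1/4$.* Put $T$ in Schur form, and let $Z$ be the entrywise absolute value of its strictly upper triangular part. Let $c_i$ be the squared norm of column $i$ of $Z$, so that $\sum_ic_i\le A^2$.

Let $f_j(i)$ be the total squared norm of the first $i$ columns of $Z^j$. Triangularity and Cauchy–Schwarz give $f_j(i)\le\sum_{i'\le i}c_{i'}f_{j-1}(i'-1)$ for $j\ge2$. By induction, for $j\ge1$,
$$\|Z^j\|_F^2\le\sum_{i_1<\dots<i_j}c_{i_1}\cdots c_{i_j}\le\frac{A^{2j}}{j!}.$$
If $\varrho\le1/4$, entrywise comparison with $(I/4+Z)^p$ gives
$$\|T^p\|_{\mathrm{op}}\le4^{-p}\sum_{j=0}^p\binom pj\frac{(4A)^j}{\sqrt{j!}}\le2^{-p}\exp(8A^2)<\frac1{2A}.$$
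This contradicts (7).

*Some small power of $T$ has large trace.* Let $J=128A^2$ and
$$\phi(x)=\mathrm{Re}\sum_{j=1}^J\Bigl(1-\frac j{J+1}\Bigr)x^j.$$
Nonnegativity of the Fejér kernel and the minimum principle give $\phi\ge-1/2$ on the unit disc. For $|x|\le1/2$, the geometric series gives $|\phi(x)|\le2|x|$. So $\phi(x)\ge-2|x|$ throughout the disc. Also $\phi(1)=J/2$.

Since $T$ is nonnegative, $\varrho$ is an eigenvalue. Its eigenvalues $\lambda$ satisfy $\sum|\lambda/\varrho|^3\le\sum|\lambda/\varrho|^2\le16A^2$. Therefore
$$\sum_{j=1}^J\Bigl(1-\frac j{J+1}\Bigr)\frac{\operatorname{tr}T^{3j}}{\varrho^{3j}}=\sum_\lambda\phi\bigl((\lambda/\varrho)^3\bigr)\ge\frac J2-32A^2=\frac J4.$$
The weights sum to $J/2$, so some $r=3j\le384A^2$ has $\operatorname{tr}T^r\ge4^{-r}/2$.

Finally, expanding the trace gives
$$\operatorname{tr}T^r=\mathbb E\prod_{l=1}^r\frac{\mathbf 1[b^l\in S]\,W^{l+1}(b^l)}{d(b^l)}\le\Theta^r\,\mathbb E\prod_{l=1}^r\frac{W^{l+1}(b^l)}{\sqrt{e(b^l)}}.$$
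Since $r\ln(4\Theta)=O(A^5)$, the lemma follows. ∎

### Proof of Lemma 4

Under $\mu$, the list $\tau_j$ is independent of $\xi_{<j}$, and the slot $a_j$ is independent of $(\tau,\xi_{<j},b_{<j})$. Condition on $\xi_{<j}$, and fix a possible value $x$ of $b_{<j}$.

Let $\phi$ be a function of a (test, slot) pair, with $|\phi|\le1$ and mean zero under the uniform law. Let $\bar\phi(\tau_j)$ be its average over the slots of $\tau_j$. By pairwise independence,
$$\mathbb E\bigl[\mathbf 1[b_{<j}=x]\,\phi(\xi_j)\bigr]=\mathbb E\bigl[\mathbf 1[b_{<j}=x]\,\bar\phi(\tau_j)\bigr]\le\mathbb E|\bar\phi(\tau_j)|\le N^{-1/2}.$$
Take $\phi$ to be a centered indicator, chosen separately for each of the at most $2^t$ values of $x$. Summing shows that $\mu(\xi_j\mid\xi_{<j},b_{<j})$ has expected total variation distance at most $2^t/\sqrt N$ from uniform. Couple $\mu$ and $\mu^\circ$ one stage at a time, and add the $s$ failure probabilities. ∎

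### Proof of Lemma 5

Suppose that every candidate is unstable, and fix a witness for each.

**Step 1: a cycle of good forecasts.** Let $\mathsf P$ be the law obtained by drawing a uniform $g\in V^s$ and then $r$ conditionally independent copies $(\tau^l,i^l,a^l,b^l)$ from $\mu(\cdot\mid g)$. Superscripts are cyclic. Put
$$R_l=\frac{\pi_{i^{l+1}}(b^l\mid a^{l+1})}{e_g(b^l)},\qquad Y=\prod_{l=1}^r\sqrt{R_l}.$$
By Lemma 2, at least half of all $g$ have $\|e_g/d_g\|_2\le A$. Apply Lemma 3 to each of them, and choose the most frequent value of $r$. Since $w_i(a,b)\le\sqrt{\pi_i(b\mid a)}$, this value gives $\mathbb E_{\mathsf P}Y\ge e^{-K}$ when $C_1$ is large enough. Fix it from now on.

For each $l_0$, we have $\mathbb E\prod_{l\ne l_0}R_l\le1$. Indeed, copy $l_0+1$ enters this product only through its label, which has law $e_g$. We can integrate it out, and continue around the cycle.

Hölder's inequality now gives $\mathbb E\prod_lR_l^{(r-1)/r}\le1$. Since $r\ge3$, it follows that $\mathbb EY^{4/3}\le1$. Another application of Hölder's inequality yields
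$$\mathsf P\bigl(Y\ge e^{-K}/2\bigr)\ge e^{-4K}/16.\tag{8}$$

Let $e_g^\circ(b)=\mu^\circ(b\mid g)$, and define $R_l^\circ$ like $R_l$, with denominator $e_g^\circ(b^l)$. It is infinite if that denominator vanishes. By Markov's inequality, each of the inequalities
$$R_l\le e^{6K},\qquad e_g^\circ(b^l)\le e^{6K}e_g(b^l)\tag{9}$$
fails with probability at most $e^{-6K}$. If (9) holds for all $l$ and the event in (8) occurs, then
$$R_l^\circ\ge e^{-7Kr}\quad\text{for all }l.\tag{10}$$

**Step 2: the common history.** The $r$ labels define a history recursively by
$$y_j^l=b^l(r,l,y_{<j}).$$
Let $X_j^l$ be the candidate (2) for $(r,l,y_{<j})$ and $g_{<j}$. Let $\rho_j^l$ be the reading (1) of the same coordinate by source $i^{l+1}$, given $a_{<j}^{l+1}$. Its error is
$$\epsilon_j^l=\frac1{Nq}\sum_c\bigl|\rho_j^l(c)-X_j^l(\tau_j^{l+1}(c))\bigr|.$$

We use two kinds of comparison law. Under $\mathsf P^\circ$, all $r$ copies are drawn from $\mu^\circ(\cdot\mid g)$. Under $\mathsf P^l$, copy $l+1$ is drawn from $\mu(\cdot\mid g)$ and the others from $\mu^\circ(\cdot\mid g)$. By Lemma 4, each of these laws is within total variation $e^{-6K}$ of $\mathsf P$ on the variables it defines.

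Both can be generated one stage at a time. For $\mathsf P^l$, first draw $(\tau^{l+1},i^{l+1})$. At stage $j$, draw a fresh uniform $a_j^{l+1}$, which determines $g_j$. Then draw the other copies' $\xi_j$ conditionally on $g_j$, and draw layer $j$ of every label.

**Step 3: good forecasts give accurate readings.** We claim that
$$\mathbb E_{\mathsf P^l}\Bigl[\sqrt{R_l^\circ}\,\exp\Bigl(\tfrac12\sum_j(\epsilon_j^l)^2\Bigr)\Bigr]\le1.\tag{11}$$

Condition on $(\tau^{l+1},i^{l+1})$ and on the independent random seeds used for the other draws of the copies different from $l$. What remains random is the pair $(a,b)=(a^{l+1},b^l)$, with law $P(a,b)=e^\circ_{\tau^{l+1}(a)}(b)/M$. Write $\pi=\pi_{i^{l+1}}$, so that $R_l^\circ=\pi(a,b)/P(a,b)$.

The pair determines a *transcript* $(a_1,y_1^l,\dots,a_s,y_s^l)$. The first $j-1$ stages of this transcript determine the entire history $y_{<j}$, and hence $X_j^l$, $\rho_j^l$ and $\epsilon_j^l$. Given those stages:

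- Under $P$, the slot $a_j$ is uniform, and the next bit has mean $X_j^l(g_j)$, by (2).
- Under $\pi$, the slot has some conditional law, and the next bit has mean $\rho_j^l(a_j)$, by (1).

The *affinity* of two distributions $P,\pi$ is $\sum\sqrt{P\pi}$. Bernoulli distributions with means $x,x'$ have squared affinity at most $1-(x-x')^2$. By Cauchy–Schwarz over the slot, the two conditional laws of stage $j$ therefore have affinity at most
$$\Bigl(1-\frac1{Nq}\sum_c\bigl(\rho_j^l(c)-X_j^l(\tau_j^{l+1}(c))\bigr)^2\Bigr)^{1/2}\le\exp\bigl(-(\epsilon_j^l)^2/2\bigr).$$

The left side of (11) is the sum of $\sqrt{P(a,b)\pi(a,b)}$ times a function of the transcript. By Cauchy–Schwarz, replacing $P$ and $\pi$ by their laws on transcripts can only increase this sum. Summing out the stages from last to first proves (11).

Consequently, except with $\mathsf P^l$-probability $e^{-6K}$,
$$\sum_j(\epsilon_j^l)^2\le12K-\ln R_l^\circ.\tag{12}$$

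**Step 4: accurate readings give a drift.** Let $\sigma_j$ be the witness for $X_j^r$. It is determined by $(g_{<j},y_{<j})$. Let $\omega_j$ be the test in $\xi_j^1$, and put
$$\Gamma_j=\Gamma_{X_j^r,\sigma_j}(\omega_j),\qquad\Delta_j^l=\sigma_j(g_j)\bigl(y_j^{l+1}-X_j^l(g_j)\bigr).$$

Work under $\mathsf P^l$, conditioning on the source of copy $l+1$ and on all stages before $j$. If $l<r$, the source copies its reading, so $\Delta_j^l$ has conditional mean at least $-\epsilon_j^l$. If $l=r$, the source applies the update. Definition 1, applied to each test in its list, shows that $\Delta_j^r-\Gamma_j$ has conditional mean at least $-L\epsilon_j^r$.

Under $\mathsf P^\circ$, the test $\omega_j$ is uniform given the earlier stages, so $\Gamma_j$ has conditional mean at least $\delta$. Moreover, since superscripts are cyclic,
$$\sum_l\Delta_j^l=\sigma_j(g_j)\sum_l\bigl(y_j^l-X_j^l(g_j)\bigr).$$
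This has mean zero under $\mathsf P^\circ$ given $(g_{\le j},y_{<j})$. Indeed, the first $j$ layers of the copies are independent given $g_{\le j}$. Fixing the history conditions copy $l$ on exactly the event $\mathcal E(r,l,y_{<j})$, so (2) applies.

By Azuma's inequality, there is $\Lambda=O(\sqrt{Ks})$ such that each of the following fails with probability at most $e^{-6K}$ under its comparison law:
$$\begin{aligned}
\sum_j(\Delta_j^l+\epsilon_j^l)&\ge-\Lambda\quad(l<r),&\qquad\sum_j(\Delta_j^r-\Gamma_j+L\epsilon_j^r)&\ge-\Lambda,\\
\sum_j\Gamma_j&\ge\delta s-\Lambda,&\sum_{j,l}\Delta_j^l&\le r\Lambda.
\end{aligned}\tag{13}$$

**Step 5: the contradiction.** There are $4r+2$ inequalities in (9), (12) and (13). Each fails with $\mathsf P$-probability at most $2e^{-6K}$. By (8), there is an outcome on which all of them hold and $Y\ge e^{-K}/2$.

On this outcome, (10) and (12) give $\sum_j(\epsilon_j^l)^2\le12Kr$. Hence $\sum_j\epsilon_j^l\le\sqrt{12Krs}$ for each $l$. Combining the inequalities (13),
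$$\delta s\le(2r+1)\Lambda+rL\sqrt{12Krs}.$$
Thus $s=O(r^3K)=O(A^{11})$, with a constant independent of $C_2$. This is false when $C_2$ is large enough. ∎

### Proof of Theorem 1

Turn the market of Section 5 into an adaptation instance as follows. Add one point $\star$, so that $m=m_0+1$, and let $f=0$. On the market's points, put
$$\mathcal D_i(x)=\frac{D_i(x)}{2m_0},\qquad h_i(x)=\frac{\zeta E_i(x)}{D_i(x)}\in[0,1].$$
Give $\star$ the remaining probability, and set $h_i(\star)=0$. Each predictor has absolute loss exactly $\varepsilon=\zeta/(2m_0)$ on its own source. By Lemma 1, $\mathcal L(\mathcal D_i,h_z^0)=\varepsilon\,\mathrm{load}_i(z)$.

Smoothing does not help. Let $h_z^\eta$ be $\alpha$-approximate, and let $x$ be a point of the market. A source in the block of $x$ has $D_i(x)\ge1/G$, so
$$h_z^\eta(x)\le\alpha\zeta G=\frac1{8m_0}.$$
At least half of the sources lie in other blocks, and these have $h_i(x)=E_i(x)\ge1/(2m_0)$. The unweighted average of the predictors at $x$ is therefore at least $1/(4m_0)$. Since $h_z^\eta(x)$ is a convex combination of that average and $h_z^0(x)$, we have $h_z^0(x)\le h_z^\eta(x)$.

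So all loads of $z$ are at most $\alpha$. Lemma 5 and Theorem 3 now give a solution of End-of-Line.

For cross-entropy, give every point the same true label, and let predictor $i$ assign it probability $1-h_i(x)/2$. For $h\in[0,1]$, we have $h/2\le-\ln(1-h/2)\le h$. The source losses are therefore at most $\varepsilon$, and an $(\alpha/2)$-approximate rule gives an $\alpha$-approximate rule for the absolute loss.

It remains to bound the size. We have
$$m=BM2^t+1,\qquad\log_2k\le\log_2B+M2^t(t+1).$$
Construction and decoding take time polynomial in $k$, $m$, $2^{\mathrm{polylog}\,n}$ and the length of $z$.

If $\alpha$ is constant, then so are $s$, $t$ and $N$. Hence $M\le\mathrm{polylog}\,n$, and both $k$ and $m$ are at most $2^{\mathrm{polylog}\,n}$. This proves part 1.

For part 2, take $\alpha=\lfloor(\ln\ln n)^{1/27}\rfloor$. Then $t=2^{O(\alpha^{26})}=(\log n)^{o(1)}$, and $\log M=s\log(Nq)=(\log n)^{o(1)}$. It follows that $k\le2^{n^{o(1)}}$ and $m\le2^{\mathrm{polylog}\,n}$. In particular, $(\ln\ln m)^{1/30}\le\alpha/2$ for large $n$. A quasi-polynomial algorithm runs on this instance in time $2^{n^{o(1)}}$. ∎

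### Proof of Lemma 6

Let $v\le v'$, and write $e=Ep^*(v)$, $e'=Ep^*(v')$ and $\bar e=(e+e')/2$. Evaluate the objective for $v'$ at the midpoint of the two maximizers. This gives
$$\Phi(v')\ge\tfrac12\Phi(v)+\tfrac12\Phi(v')+\tfrac12\mathrm{KL}(e\|\bar e)+\tfrac12\mathrm{KL}(e'\|\bar e).$$
Since $\mathrm{KL}(e\|\bar e)\ge\|\sqrt e-\sqrt{\bar e}\|_2^2$, and likewise for $e'$, we obtain
$$\|\sqrt e-\sqrt{e'}\|_2^2\le2\bigl(\Phi(v')-\Phi(v)\bigr).\tag{14}$$

Place the unit vector $\sqrt{Ep^*(v^j)}$ at time $\Phi(v^j)\in[0,R]$. Let $J=\lceil\log_2(Rm)\rceil$. For each $l\le J$, divide $[0,R]$ into $2^l$ equal intervals, and choose a representative vector in each occupied interval.

Each vector is the sum of the root representative, one difference between a child and its parent at each level, and a remainder. By (14), the at most $2^l$ differences at level $l$ each have squared norm at most $4R2^{-l}$. The coordinatewise maximum of their absolute values thus has norm at most $2\sqrt R$. Every coordinate of every remainder has absolute value at most $\sqrt{2/m}$.

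The coordinatewise maximum of all the vectors therefore has norm at most $1+2J\sqrt R+\sqrt2$. Its squared norm is the sum in the lemma, which is thus $O(\log^3m)$. ∎

### Proof of Theorem 2

We show by induction on the steps of Algorithm 1 that
$$\Phi(v)\le R,\qquad|y|\le1,\qquad|w|\le5.$$
These hold initially. Assume that they hold until just before the current step. Note that $v$, $w$ and $y$ only increase, and that $v(x)\le\|v\|\le\Phi(v)$.

*Step 1 preserves the first bound.* The objective defining $\Phi$ is $(1/\ln k)$-strongly concave in the $\ell_1$ norm. Multiplying $v(x)$ by $1+\gamma$ therefore increases $\Phi$ by at most
$$\gamma v(x)(Dp^*(v))(x)+\tfrac12\gamma^2R^2\ln k\le\gamma w(x)+\gamma/m\le2\gamma w(x).$$
Each $v(x)$ starts at $1/m$ and is at most $2R$ after the current step. It has thus been increased at most $2\ln(2Rm)/\gamma$ times. Summing over $x$ gives
$$\Phi(v)\le2+\ln m+20\ln(2Rm)\le R.$$

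*Step 2 preserves the second bound.* Whenever step 2 is performed, step 1 is inapplicable, so $u=w/Dz$ satisfies $u\le v/\kappa$. Call $x$ *active* if $u(x)>v(x)/R$. Inactive points contribute at most $\|v\|/R\le1$ to $D_i\cdot u$, so active points contribute more than $\beta-1$.

Write $c(x)=(Dy)(x)$, and let $\Delta c(x)$ be its increase during a step. Summing over all executions of step 2,
$$(\beta-1)|y|\le\sum_x\ \sum_{\text{steps with }x\text{ active}}u(x)\,\Delta c(x).\tag{15}$$

Fix a point $x$ that is active at least once. Let $\bar v,\bar w$ be the values of $v(x),w(x)$ at its last active step, and put $c_0=\kappa\bar w/\bar v$. At the start of each of its active steps,
$$u(x)\le\frac{\bar w}{\max(c(x),c_0)},\qquad c(x)\le\frac{R\bar w}{\bar v}=\frac R\kappa c_0,\qquad\Delta c(x)\le\frac\kappa{mR}\le c_0.$$
The middle inequality holds at the last active step by the definition of activity, and at earlier steps by monotonicity. The inner sum in (15) is consequently at most
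$$\int_0^{(R/\kappa+1)c_0}\frac{3\bar w}{c+c_0}\,dc=3\bar w\ln(R/\kappa+2).$$
Since $|w|\le5$, the choice of $\beta$ gives $|y|\le1$.

*Step 3 preserves the third bound.* The value $w(x)$ is doubled only when it is less than $(Ez)(x)$. Hence
$$w(x)\le\frac1m+2(Ey)(x)+2\kappa\max\,(Ep)(x),$$
where the maximum is over the vectors $p$ used so far. Each such $Ep$ is within $1/m$ of $Ep^*(v)$ in every coordinate. Lemma 6 gives $|w|\le1+2+2\kappa(S+1)=5$.

The three bounds limit the number of steps to a polynomial in $m$ and $\log k$. Each $p$ is found in polynomial time by maximizing a strongly concave function over the simplex to inverse-polynomial accuracy.

At termination, $Dz>0$, $Ez\le w$, and $D_i\cdot(w/Dz)\le\beta$ for every $i$. All loads are therefore at most $\beta=O(\log\log m)$, and Lemma 1 completes the proof. ∎
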